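\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}

\title{A Note on the Optimality of Christaller's Hierarchy\\ in the Provision of a Public Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner chooses the number, the locations, and the qualities of the facilities that provide a single public service to identical individuals, who are spread uniformly over the plane and bear quadratic transportation costs. We prove that in two cases the unique social optimum, among periodic configurations of arbitrary period, is Christaller's two-tier hierarchy: high quality facilities at the centres of a hexagonal tiling and low quality facilities at its vertices. If quality is bounded and enters utility linearly, this holds on an explicit region of quality valuations and fixed costs, and we find the exact boundary between this region and the one where equal provision is optimal. If the utility of quality is $q^\alpha$ and there is no fixed cost, it holds for every quality valuation and every $\alpha$ in an interval $(\frac5{12},\alpha_1)$, whose upper end we do not compute.
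\end{abstract}

\section{Introduction}
We ask what an optimal system of public facilities looks like when the planner is free to make some facilities better than others. A government may cover a uniform territory with identical schools, or it may build a few good schools and add modest ones for those who live far from them. Giovanniello and Tonin (2020) studied this choice for two facilities on a segment. They found that identical individuals should be offered unequal qualities when utility is linear in quality, whereas equal provision can be optimal when marginal utility is decreasing. They left open the case in which the number of facilities is chosen and the service is paid for by taxes. We take up this case in the plane, with a lump-sum tax.

The plane offers a classical candidate for unequal provision. Christaller (1933) placed centres of higher order on a triangular lattice and a centre of lower order in the middle of each triangle. This is his marketing principle, or $K=3$ system. It was proposed as a geometric construction for goods of different ranges. We show that its two-tier form is the exact solution of a welfare maximization problem with only one service, in which no lattice structure, number of tiers, or ratio between tiers is imposed.

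We begin with linear utility and qualities in $[0,1]$. On an explicit region of the parameters, Christaller's configuration is the unique social optimum. When the fixed cost of a facility crosses an explicit threshold, the optimum switches to a honeycomb of equal facilities. We then turn to the utility $q^\alpha$, with no bound on quality and no fixed cost. Here nothing in the model singles out two levels of quality. Nevertheless, for $\alpha$ slightly above $\frac5{12}$, the unique optimum has exactly two levels, both positive, and is again Christaller's.

We know of no earlier proof that a hierarchy of this kind is a global optimum in the plane. The optimality of hexagons for identical facilities goes back to Fejes T\'oth (1953) and Bollob\'as and Stern (1972).\footnote{See also Morgan and Bolton (2002), and Dr\`eze et al. (2008) for the financing of hexagonal jurisdictions.} Quinzii and Thisse (1990) and Hsu et al. (2014) obtained optimal hierarchies in one-dimensional models with several goods. Ikeda and Murota (2014) derived Christaller's patterns as bifurcating equilibria. Closest to our Section 4 is the problem of Bouchitt\'e et al. (2011), in which transportation cost is traded against the sum of the $p$-th powers of the areas served. Bourne et al. (2014) proved that the honeycomb is optimal for $p=\frac12$, and Bourne and Cristoferi (2021) did so for $p\le0.583$. The latter record in their Remark 1.7 that the optimal value is unknown for $1<p<2$. Our model is the Lagrangian form of this problem with $p=1/(1-\alpha)$, and Theorem 2 solves it for $p$ slightly above $\frac{12}7$. From this literature we borrow the use of power diagrams and Fejes T\'oth's device of charging a price for each side of a cell. Estimating triangle by triangle is familiar from packings of discs of two sizes (Heppes, 2003).

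Section 2 sets up the model. Sections 3 and 4 deal with constant and with decreasing marginal utility of quality, and Section 5 discusses what remains open. Three geometric lemmas are proved in the Appendix.

\section{Mathematical model}
Individuals are distributed over the plane with unit density. A configuration is a nonempty set of facilities, each with a location $x$ and a quality $q_x$, which is invariant under some lattice of translations and has finitely many facilities in a period $\Omega$. The planner chooses the lattice as well as the facilities. All sums over facilities are taken over one period, and $|\cdot|$ denotes the area of a set or the length of a vector.

An individual living at $i$ who uses the facility at $x$ obtains
\[
u(i,x)=\theta q_x^{\alpha}-|i-x|^2,
\]
where $\theta>0$ is the quality valuation and $0<\alpha\le1$. Everybody uses a best facility and obtains $U(i)=\max_xu(i,x)$. A facility of quality $q$ costs $f+(1-f)q$. Thus $f\in[0,1)$ is a fixed cost and a facility of quality 1 costs 1. Costs are covered by a uniform lump-sum tax, so that welfare per capita is
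\begin{equation}\label{welfare}
W=\frac1{|\Omega|}\Big(\int_\Omega U(i)\,di-\sum_x\big(f+(1-f)q_x\big)\Big).
\end{equation}
A social optimum is a configuration that maximizes $W$. We disregard facilities that cost nothing and serve a null set, and we identify configurations that differ by a rigid motion.

\begin{remark}
Periodicity only removes boundary effects. Any finite configuration in a square territory can be repeated periodically without lowering its welfare per capita. Conversely, the restriction of a periodic configuration to a large square has almost the same welfare per capita. Our optimal values are therefore upper bounds for all square territories, and they are attained in the limit of large ones.
\end{remark}

Let $A=\frac{3\sqrt3}2$ be the area of the regular hexagon of side 1. The \emph{honeycomb} $\mathcal H(R,q)$ has a facility of quality $q$ at the centre of each tile of the tiling by regular hexagons of side $R$. \emph{Christaller's configuration} $\mathcal C(R,q,q')$ has in addition a facility of quality $q'<q$ at each vertex of the tiling. It has two low quality facilities for each high quality one.

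We often integrate along a segment $Y$ as seen from a facility $x$. In such integrals $z=|i-x|^2$ for $i\in Y$, $d\varphi$ is the element of angle at $x$, and $d\ell$ is the element of length. The \emph{foot} of $Y$ is the projection of $x$ on the line of $Y$. Finally, $t_+=\max\{t,0\}$.

\section{Social optimum}
In this section $\alpha=1$, qualities lie in $[0,1]$, and $f>0$. We consider the parameters for which
\begin{equation}\label{range}
\frac5{12}<\frac{1+2f}{A\theta^2}\le\frac{103}{196},
\end{equation}
that is, $\theta/\sqrt{1+2f}$ lies between $0.8558\ldots$ and $0.9611\ldots$ For these parameters the equations
\[
\theta=(1-\delta)R^2,\qquad 1+2f=AR^4\Big(\frac5{12}-\delta^2+\frac23\delta^3\Big)
\]
have a unique solution with $R>0$ and $0<\delta\le\frac18$. Indeed, they equate the ratio in (\ref{range}) to $1-\frac23(1-\delta)+\frac1{12}(1-\delta)^{-2}$, which increases with $\delta$. Define
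\[
\bar f=\frac{AR^4}{2}\Big(\frac{\delta^3}3-\frac35\Big(\delta^2-\frac{\delta^3}3\Big)^2\Big),
\]
and note that $\bar f>2R^4\delta^4$.

\begin{theorem}
Under (\ref{range}), the unique social optimum is
\begin{itemize}
\item[--] for $R^4\delta^4\le f<\bar f$: Christaller's configuration $\mathcal C(R,1,0)$;
\item[--] for $f>\bar f$: the honeycomb $\mathcal H(R_0,1)$, where $R_0^4=\frac{12}{5A}$.
\end{itemize}
For $f=\bar f$ the social optima are exactly these two configurations.
\end{theorem}

For example, $\theta=0.86$ and $f=0.0004$ give $\delta\approx0.12$ and fall in the first case. As in Giovanniello and Tonin (2020), a facility of quality 0 is useful because it saves travel for those who are worst placed. In a honeycomb these individuals live near the vertices. The difficulty is that, once low quality facilities are available, the planner might gain by distorting the upper tier so as to create fewer and larger gaps. The proof shows that such distortions cost more in transportation than they yield.

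\begin{proof}
Measure lengths in units of $R$, utilities in units of $R^2$, and costs in units of $R^4$. Then $\theta=1-\delta$. A \emph{high} facility, of quality 1, costs $F_1=R^{-4}$, and a \emph{low} facility, of quality 0, costs $F_0=fR^{-4}$. Put
\begin{equation}\label{constants}
K=F_1+2F_0=A\Big(\frac5{12}-\delta^2+\frac23\delta^3\Big),\qquad a=\frac56-\delta^2+\frac{\delta^3}3,\qquad \mu=\theta-a=\frac{\theta^3}3-\frac16>0.0566,
\end{equation}
and, for $l\in\{0,1\}$ and $S>0$,
\[
\Psi_l(S)=\frac A2\Big(\frac5{12}S^2-aS-l\,\frac{(S-\theta)_+^3}{3S}\Big)+\frac K2.
\]
We have $\Psi_1(1)=\Psi_1'(1)=0$ and $\Psi_1''=\frac A2\big(\frac56-\frac23(1-\theta^3/S^3)_+\big)>0$. Thus $\Psi_1\ge0$, with equality only at $S=1$. The minimum of $\Psi_0$ is $\bar F=\bar fR^{-4}$, attained only at $S=\frac65a$.

We first assume $\delta^4\le F_0\le\bar F$ and prove that $W\le\mu$. Since $W$ is convex in the qualities, we may suppose that every facility is high or low. If none is high, then $W<0$. Otherwise, consider the Voronoi diagram of the high facilities alone. After inserting edges of length zero, every vertex has degree three. By Euler's formula there are two vertices for each high facility.

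Call an edge \emph{regular} if its foot lies in its relative interior and is at distance at most $\sqrt\theta$ from the two facilities that the edge separates. Call a vertex regular if its three edges are regular. The three facilities around a regular vertex span an acute triangle $T$ with sides at most $2\sqrt\theta$. This triangle is the union of the six right triangles formed by the vertex, a foot, and a facility.

Low facilities outside the interior of $T$ do not affect $U$ in $T$. To see this, let $i\in T$ and let $i'$ be the nearest point of $\partial T$. One endpoint $x$ of the side containing $i'$ satisfies $|i'-x|^2\le\theta$, and so $\theta-|i-x|^2\ge-|i-i'|^2$.

We now distribute the quantity
\[
(\mu-W)|\Omega|=\int_\Omega(\mu-U)\,di+\text{total cost}
\]
among the vertices. In the Voronoi cell $V$ of a high facility $x$ we have $U\le(\theta-|i-x|^2)_+$. Define
\begin{equation}\label{Phi}
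\Phi(z)=\int_0^{\sqrt z}\big(\mu-(\theta-r^2)_+\big)r\,dr,\qquad N(Y)=\int_Y\big(\Phi(z)-\Phi(\zeta)\big)\,d\varphi,
\end{equation}
with $\zeta$ given by Lemma \ref{edges}. In polar coordinates,
\[
\int_V\big(\mu-(\theta-|i-x|^2)_+\big)\,di=2\pi\Phi(\zeta)+N(\partial V).
\]
Give each vertex the amount $\pi\Phi(\zeta)+F_1/2$. Each edge contributes $N$ twice, once for each adjacent cell. Cut a regular edge at its foot and give the contribution of each part to its endpoint. Divide the contribution of any other edge equally between its endpoints. By Lemma \ref{edges}, every vertex receives at least $-F_0-0.83\delta^4$. A vertex that is not regular receives at least
\[
0.0009-F_0-0.83\delta^4\ \ge\ 0.0009-0.4331\delta^3-0.12\delta^4\ >\ 0,
\]
where we used $\bar F\le0.4331\delta^3-0.71\delta^4$.

To a regular vertex we also give the cost of the $l$ low facilities in the interior of its triangle $T$, together with the integral over $T$ of the slack in our bound for $U$. The six angles at the facilities add up to $\pi$, so its total is
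\[
e(T)=\int_T(\mu-U)\,di+\frac K2+(l-1)F_0.
\]
What has not been distributed is nonnegative. If $l\ge2$, then $e(T)\ge F_0-0.83\delta^4>0$. If $l\le1$, Lemma \ref{triangle} with $S=2|T|/A$ gives
\[
e(T)\ge\Psi_l(S)+(l-1)F_0\ge0.
\]
Hence $W\le\mu$.

Equality holds if and only if every vertex is regular, every low facility is interior to a triangle, and every triangle is equilateral and of one of two kinds. In the first kind, $S=1$ and there is one low facility, at the centre. The second kind requires $F_0=\bar F$, and has $S=\frac65a\ne1$ and no low facility. Triangles of different kinds cannot share a side. The first kind gives $\mathcal C(R,1,0)$. The second gives $\mathcal H(R_0,1)$, since then $F_1=K-2\bar F=\frac5{12}AS^2$.

No optimum has a quality in $(0,1)$. Otherwise, by convexity, every way of rounding the intermediate qualities to 0 or 1 would be optimal. We would obtain two optima with the same locations and different numbers of high facilities, which the description above excludes.

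Finally, return to the original units and let $f>\bar f$. With $\delta$ fixed, both $fR^{-4}=Kf/(1+2f)$ and $\theta$ increase with $f$. So there are $\theta'<\theta$ and $f'<f$ that have the same $\delta$ and lie in the boundary case just solved. Passing from $(\theta',f')$ to $(\theta,f)$ raises the welfare of any configuration by at most $\theta-\theta'$, with equality exactly when all qualities are 1. The honeycomb is therefore the unique optimum.
\end{proof}

\begin{remark}
Giovanniello and Tonin (2020) fix the number of facilities and the total quality. Theorem 1 also covers this formulation. If $\frac78R^2\le\theta<R^2$, then $\mathcal C(R,1,0)$ uniquely maximizes average utility among the configurations that have no more facilities and no more total quality per capita than it does. Indeed, the claim is invariant under scaling, and such configurations cost no more than $\mathcal C(R,1,0)$ for any $f$.
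\end{remark}

\section{The hierarchy with decreasing marginal utility of quality}
We now let $\alpha<\frac12$ and $f=0$, and allow any quality $q\ge0$. Write $p=1/(1-\alpha)$ and, for $0\le u\le\frac14$,
\[
g_p(u)=(1-4u^2)^p+2(2u^2)^p,\qquad j(u)=1-\frac{48}5u^2+\frac{64}5u^3.
\]

\begin{theorem}
There is $\alpha_1\in(\frac5{12},\frac12)$ such that, for all $\alpha\in(\frac5{12},\alpha_1)$ and $\theta>0$, the social optimum is unique and is Christaller's configuration $\mathcal C(R,q,q')$ for some $R>0$ and $q>q'>0$. The lower tier serves a share $4u^2$ of the population, and
\[
\frac{q'}q=\Big(\frac{2u^2}{1-4u^2}\Big)^p,
\]
where $u$ maximizes $g_p/j^{p-1}$ on $[0,\frac14]$. As $\alpha\downarrow\frac5{12}$, we have $u\sim\frac65\big(\alpha-\frac5{12}\big)$.
\end{theorem}

The value $\frac5{12}$ has a simple meaning. In the best honeycomb $\theta q^\alpha=\frac5{12\alpha}R^2$, so an individual at a vertex would prefer a facility of quality 0 at home exactly when $\alpha>\frac5{12}$. This explains why a second tier is useful. The content of the theorem is that nothing else is: the upper tier stays a perfect lattice, each gap receives exactly one facility, and no third level appears.

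\begin{proof}
Write $w=\theta q^\alpha$. Since $\alpha\ne\frac12$, we can rescale as in the previous proof so that providing $w$ costs $\alpha Aw^{1/\alpha}$. For a facility that serves an area $m$, the best $w$ solves $m=\M(w)$, and the benefit from quality net of its cost is $B(m)$, where
\[
\M(w)=Aw^{1/(p-1)},\qquad B(m)=\frac Ap\Big(\frac mA\Big)^p.
\]
Throughout, $o(1)$ denotes a quantity that tends to zero as $p\downarrow\frac{12}7$, uniformly over configurations.

\medskip\noindent\emph{Step 1: the candidate.}
In a honeycomb of side $R$, let a facility at each vertex serve the equilateral triangle of inradius $uR$ that is centred there and has its corners on the three edges. Each small cell has area $m=2AR^2u^2$, and each large cell has area $M=AR^2-2m$. Each triangle saves $mR^2(1-\frac43u)$ in transportation. The transportation cost per large cell, together with its two small cells, is therefore
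\[
J(M,m)=\frac5{12}AR^4j(u)=\frac{5(M+2m)^2}{12A}-\frac{2m(M+2m)}A+\frac{4\sqrt2}{3A}m^{3/2}(M+2m)^{1/2}.
\]
With the best qualities, this assignment yields the welfare
\begin{equation}\label{candidate}
\frac{B(M)+2B(m)-J(M,m)}{M+2m}=\frac{R^{2p-2}}pg_p(u)-\frac5{12}R^2j(u),
\end{equation}
and letting individuals choose can only raise it. The maximum of (\ref{candidate}) over $R$ is an increasing function of $g_p/j^{p-1}$. Uniformly for $p$ near $\frac{12}7$,
\begin{equation}\label{expansion}
\log\frac{g_p(u)}{j(u)^{p-1}}=\frac45(7p-12)u^2-\frac{64}5(p-1)u^3+O(u^{2p}).
\end{equation}
Fix $u_0>0$ such that (\ref{expansion}) is negative on $(0,u_0]$ when $p=\frac{12}7$. Let $\mu$ be the maximum of (\ref{candidate}) over $R>0$ and $0\le u\le u_0$. Let $(M^*,m^*)$ attain it, and define $w^*$ by $\M(w^*)=M^*$. By (\ref{expansion}), for $p>\frac{12}7$ the maximizing $u$ is positive, and $u\sim\frac{7p-12}{24(p-1)}\sim\frac65(\alpha-\frac5{12})$. Hence $m^*>0$ and $(M^*,m^*,w^*,\mu)\to(A,0,1,\frac16)$.

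It remains to prove that $W\le\mu$ for every configuration, with equality only for this candidate. This will also show that its $u$ is a maximizer on all of $[0,\frac14]$.

\medskip\noindent\emph{Step 2: reduction to cells.}
For a given lattice and a given number of facilities, $W$ attains its maximum, because the cost is superlinear in $w$. It suffices to consider such a maximizer. Facilities that serve nobody have $w=0$ and are discarded. The others serve convex polygons, the cells of a power diagram, which meet side to side. Optimizing with the cells held fixed shows that each facility is at the centroid of its cell $V$ and that $|V|=\M(w)$. Therefore
\begin{equation}\label{energy}
(\mu-W)|\Omega|=\sum_VE(V),\qquad E(V)=\int_V|i-x|^2di+\mu|V|-B(|V|).
\end{equation}
No periodic reassignment of the individuals among the facilities can lower this sum.

Call a cell \emph{small} if $w<\frac14$ and \emph{large} otherwise. A side of a large cell is \emph{major} if it is shared with a large cell, and \emph{minor} otherwise. Let $n(V)$ be the number of major sides. These lie on distinct sides of the corresponding cell in the power diagram of the large facilities alone. Euler's formula then gives
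\begin{equation}\label{euler}
\sum_{V\text{ large}}\big(6-n(V)\big)\ge0.
\end{equation}

Put $\kappa=\frac{5A}{72}-\frac\pi{18}=0.005889\ldots$ and $\nu=\frac{5\pi/6-A}{\pi-A}=0.036645\ldots$ For $\frac14\le w\le\frac75$ define
\begin{equation}\label{calibration}
\begin{gathered}
d(w)=\tfrac16+\nu(w-1)-0.09(w-1)^2,\qquad a(w)=w-d(w),\qquad s(w)=w-2d(w),\\
Q(Y)=\frac14\int_Y(z-s)(z-w)\,d\varphi,\qquad H(w)=Aw^{7/5}\Big(a+\frac16-\frac{7w}{12}\Big)-\frac\pi2sw.
\end{gathered}
\end{equation}
Let $a_p,s_p,Q_p$ be obtained by adding the constant $\mu-d(w^*)=o(1)$ to $d$, so that
\begin{equation}\label{shift}
a_p(w^*)=w^*-\mu.
\end{equation}
Let $H_p(w)=\M(w)(a_p+\mu-w/p)-\frac\pi2s_pw$. In polar coordinates, a large cell with $w\le\frac75$ satisfies
\begin{equation}\label{identity}
E(V)=H_p(w)+Q_p(\partial V).
\end{equation}
Here $H_p=H+o(1)$. Also $Q_p=Q+o(1)$ on every part of $\partial V$, because $\int_{\partial V}|z-w|\,d\varphi\le2|V|+2\pi w$.

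For a part $Y$ of the boundary of a small cell, put
\begin{equation}\label{payment}
P(Y)=0.095\int_YU_+(1-2U)\,d\ell\ \ge0.
\end{equation}
By Lemma \ref{cells}, $Q(Y)\ge-P(Y)$ on minor sides, and $E(V)\ge P(\partial V)$ for small cells. So each small cell can pay for the minor sides that it creates.

For a large cell define
\[
X(V)=\begin{cases}H(w)-6\kappa+\sum_{Y\text{ major}}\big(\kappa+Q(Y)\big)&\text{if }w\le\frac75,\\[2pt]
0.01+\kappa n(V)&\text{if }w>\frac75.\end{cases}
\]
By Lemma \ref{cells}, $H(w)-6\kappa$ and each $\kappa+Q(Y)$ are nonnegative, and
\begin{equation}\label{cellbound}
E(V)+P(\text{minor sides of }V)\ge\kappa\big(6-n(V)\big)+X(V)-o(1).
\end{equation}

\medskip\noindent\emph{Step 3: good and bad cells.}
Fix a small $\eta>0$, independent of $p$. Call a large cell \emph{good} if $|w-1|\le\eta$, $n(V)=6$, and its six major sides are within distance $\eta$, endpoint by endpoint, of the six sides of a regular hexagon of side 1 centred at its facility. Call the other large cells \emph{bad}.

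Let $c_0\in(0,\kappa]$ be the minimum over $\gamma\le\frac{2\pi}7$ of the function $\chi$ of Lemma \ref{cells}(ii). At most six sides subtend an angle larger than $\frac{2\pi}7$, so $X\ge c_0(n-6)_+$. Consequently
\[
X'=X+\frac{c_0}2(6-n)\ge\frac{c_0}2|n-6|.
\]
If $n=6$ and $X$ is small enough, Lemma \ref{cells}(ii) shows that $w$ is close to 1 and that each major side forms with the facility an almost equilateral triangle of side 1. These six triangles do not overlap, so the cell is good. Hence $X'\ge c_\eta(1+n)$ for every bad cell, where $c_\eta>0$ depends only on $\eta$. Good cells have $n=6$, so (\ref{euler}) gives
\begin{equation}\label{bad}
\sum_{\text{bad}}\big(\kappa(6-n)+X\big)\ge\sum_{\text{bad}}X'\ge c_\eta\sum_{\text{bad}}(1+n).
\end{equation}

The feet of the major sides cut the boundary of a good cell into six \emph{corners}. Give a corner $Y$ the value $H_p(w)/6+Q_p(Y)$. By (\ref{identity}), the six values add up to $E(V)$. A piece of a side that starts at the foot has $Q\ge-\kappa/2$, as one sees by applying Lemma \ref{cells}(ii) to the union of the piece and its mirror image. So each corner has value at least $-P(\text{its minor sides})-o(1)$.

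Consider a corner of a good cell $V_1$, between the major sides shared with $V_2$ and $V_3$. The adjoining corner of $V_2$ leads to a major side shared with some cell $V_3'$. Suppose that $V_2$, $V_3$, and $V_3'$ are good. A major side of a good cell determines its facility up to $O(\eta)$, so the facilities of $V_3$ and $V_3'$ are $O(\eta)$ apart. A good cell contains the disc of radius $\frac12$ about its facility, and therefore $V_3'=V_3$. We then call the triangle $T$ spanned by the facilities $x_1,x_2,x_3$ a \emph{good triangle}.

The sides of $T$ cross the three major sides at their feet, so $T$ contains one corner of each $V_k$. Let $v$ be the point at which the three facilities give equal utility. The \emph{hole} of $T$ is the part of $T$ outside $V_1\cup V_2\cup V_3$. It may be empty. It lies within $O(\eta)$ of $v$ and is enclosed by the three cells. Hence it consists of whole cells of area $O(\eta^2)$, which are small. Let $e(T)$ be the sum of the values of the three corners and of $E(V)$ over the cells in the hole.

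If a corner lies in no good triangle, its cell is joined to a bad cell by a major side, either directly or through one good cell. There are thus at most $42\sum_{\text{bad}}n$ such corners. Their minor sides, and those of the bad cells, are paid for by small cells outside the holes. By (\ref{cellbound}) and (\ref{bad}),
\begin{equation}\label{reduction}
\sum_VE(V)\ge\sum_{T\text{ good}}e(T)+\big(c_\eta-o(1)\big)\sum_{\text{bad}}(1+n).
\end{equation}

\medskip\noindent\emph{Step 4: a hole contains at most one cell.}
Let the hole have area $m>0$, and let $r=O(\eta)$ be its greatest distance from $v$. Let $U_T$ be the best utility offered by $x_1,x_2,x_3$. For $|i-v|\le r$,
\[
U_T(i)-U_T(v)=2\max_k\,(i-v)\cdot(x_k-v)-|i-v|^2\in\big[\tfrac12|i-v|,\,3|i-v|\big].
\]
The small facility that serves a farthest point of the hole therefore has $w\ge U_T(v)+r/2$. It lies in the hole, so on the disc of radius $r/10$ about $v$ it offers at least $U_T(v)+r/2-4r^2$, which exceeds $U_T$ there. This disc is thus contained in the hole, and $r^2\le100m/\pi$.

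Let $m_1\ge m_2\ge\cdots$ be the areas of the cells in the hole, and reassign the whole hole to the facility of the first. Transportation costs rise by at most $4r^2(m-m_1)$. By concavity of $t\mapsto t^{p-1}$, net benefits rise by
\[
B(m)-\sum_kB(m_k)\ge\frac{A^{1-p}}p\,m\big(m^{p-1}-m_1^{p-1}\big)\ge\alpha\Big(\frac mA\Big)^{p-1}(m-m_1).
\]
We have $m=O(\eta^2)$, and we may assume $p\le1.8$. For small $\eta$ the reassignment then lowers (\ref{energy}) unless $m_1=m$.

\medskip\noindent\emph{Step 5: $e(T)\ge0$.}
Let $y\in\mathbb R^6$ list the side lengths of $T$ and the values $w_1,w_2,w_3$. It is within $O(\eta)$ of $y_0=(\sqrt3,\sqrt3,\sqrt3,1,1,1)$. If the hole is a cell with facility $x_0$, it is a triangle of the form $\{i:(i-v)\cdot(x_k-x_0)\le\text{const},\ k=1,2,3\}$. We write it as $v+\sqrt m\,\Delta$, where the triangle $\Delta$ has unit area and depends smoothly on $(y,x_0)$. By the implicit function theorem, the condition that $x_0$ be the centroid of the hole determines $x_0$ near $v$ as a smooth function of $(y,\sqrt m)$.

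The part of the hole taken from the cell of $x_k$ is $v+\sqrt m\,\Delta_k$, where $\Delta_k$ is spanned by the origin and the $k$-th side of $\Delta$. Let $F_p(y)$ be the value of $e(T)$ when the hole is empty. Then
\begin{align*}
e(T)&=F_p(y)+\sum_{k=1}^3\int_{v+\sqrt m\Delta_k}\big(a_p(w_k)+\mu-|i-x_k|^2+|i-x_0|^2\big)di-B(m)\\
&=F_p(y)+m\,G_p(y,\sqrt m)-B(m).
\end{align*}
This formula defines a function $e(y,m)$ for all $y$ near $y_0$ and all small $m\ge0$, which is invariant under relabelling of the vertices. The functions $F_p$ and $G_p$ are smooth, and they converge in $C^2$ as $p\downarrow\frac{12}7$.

The limit $F$ of $F_p$ has a positive definite Hessian at $y_0$. Indeed, $F$ is the sum of the three terms $H(w_k)/6-\kappa$ and of six terms $\frac12(\kappa+Q(Y))$, where $Y$ is a segment from a foot to $v$ together with its mirror image. Each term is nonnegative and vanishes at $y_0$. A null direction of the Hessian is therefore null for each term. By Lemma \ref{cells}(i), it leaves the $w_k$ unchanged. By Lemma \ref{cells}(ii), it leaves unchanged, to first order, the area and the angle spanned by each $Y$. It thus preserves the distances from the facilities to the feet, and hence the sides of $T$. So the direction is zero.

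It follows that $e(\cdot,m)$ is strictly convex on a fixed ball about $y_0$, for all small $m$ and all $p$ near $\frac{12}7$. Let $\bar y$ be the average of $y$ over the six relabellings. Then $e(y,m)\ge e(\bar y,m)$, with equality only if $y=\bar y$. At $\bar y$ the triangle is equilateral, the $w_k$ have a common value $w$, and $x_0=v$. This is the geometry of Step 1, for some $M$ near $A$. Thus $2e(\bar y,m)$ equals
\[
Z(M,m,w)=J(M,m)+2\mu m-2B(m)+a_p(w)\big(\M(w)-M\big)+\mu\M(w)-B(\M(w)).
\]

The function $Z$ is strictly convex on a fixed neighbourhood of $(A,0,1)$ in $\{m\ge0\}$. To see this, note that its Hessian in $(M,w)$ is uniformly positive definite by what we proved about $F$. The mixed derivatives involving $m$ are bounded. Finally, for some constants $c,C>0$,
\[
Z_{mm}\ge cm^{-1/2}-Cm^{p-2}-C,
\]
which tends to infinity uniformly in $p$ as $m\to0$, because $p\ge\frac{12}7>\frac32$.

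At the point $(M^*,m^*,w^*)$, equation (\ref{shift}) gives
\[
Z_w=(a_p+\mu-w^*)\M'=0,\qquad Z_M=J_M+\mu-B'(M^*),\qquad Z_m=J_m+2\mu-2B'(m^*).
\]
The last two expressions and $Z$ itself vanish there, because $(M^*,m^*)$ is an interior maximizer of (\ref{candidate}) with value $\mu$. By strict convexity, $Z\ge0$ on the neighbourhood, with equality only at this point.

Choose $\eta$ small enough for Steps 3--5, and then $p$ close enough to $\frac{12}7$. By (\ref{energy}) and (\ref{reduction}), $W\le\mu$. Suppose that equality holds. There are large cells, because small cells have $E>0$. None of them is bad, so the good triangles tile the plane. Each triangle has $e(T)=0$ and is therefore a triangle of the candidate.
\end{proof}

\section{Conclusion}
The asymmetry that Giovanniello and Tonin (2020) found for two facilities survives when the planner may open any number of facilities anywhere in the plane. In the cases solved here it takes exactly the form that Christaller drew. Theorem 1 gives explicit conditions for this under linear utility. Theorem 2 shows that two tiers can also emerge from a smooth, strictly concave utility with no fixed cost.

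Both results concern parameters for which the lower tier serves a small share of the population. In Theorem 1 the share is $\delta^2\le\frac1{64}$. The threshold $\bar f$ is exact, but we do not claim that the restrictions $\delta\le\frac18$ and $f\ge R^4\delta^4$ are sharp. In Theorem 2 the number $\alpha_1$ comes from compactness, and the square root utility is not covered. It is natural to ask whether a third tier, and then further ones, appear as $\alpha$ approaches $\frac12$.

\appendix
\section*{Appendix}
Lemmas \ref{triangle} and \ref{edges} are used for Theorem 1, and Lemma \ref{cells} for Theorem 2. Symbols introduced inside a proof are local to it.

\begin{lemma}\label{triangle}
Let $\alpha=1$. Let $T$ be an acute triangle with sides at most $2\sqrt\theta$, with high facilities at its vertices and $l\in\{0,1\}$ low facilities in its interior. Let $U$ be the best utility that these facilities offer, and let $S=2|T|/A$. Then
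\[
\int_TU\,di\le\frac A2\Big(\theta S-\frac5{12}S^2+l\,\frac{(S-\theta)_+^3}{3S}\Big).
\]
Equality holds if and only if $T$ is equilateral and, when $l=1$ and $S>\theta$, the low facility is at its centre.
\end{lemma}

\begin{proof}
Let $x_k$ be the vertices, $v$ the circumcentre, $\sqrt z$ the circumradius, and $\omega_k$ the angles. Write the squared sides as $s_k=3\sigma(1+\varepsilon_k)$ with $\sum\varepsilon_k=0$, and put $t^2=\frac23\sum\varepsilon_k^2$ with $t\ge0$. Heron's formula gives $S=\sigma\sqrt{1-t^2}$. We also have
\[
z=\frac{s_1s_2s_3}{16|T|^2},\qquad\prod(1+\varepsilon_k)\le1-\frac34t^2+\frac14t^3,\qquad9\sigma=8z\Big(1+\prod\cos\omega_k\Big).
\]
Hence $0\le z-\sigma\le\frac\sigma4\min\{\frac{t^2}{1-t},\frac12\}$. Summing over the six right triangles gives the known formula $\int_T\min_k|i-x_k|^2di=|T|(9\sigma-4z)/12$ (see Edelsbrunner et al., 2017). We write this as $\frac A2(\frac5{12}S^2+X)$, where
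\begin{equation}\label{excess}
X=\frac S{12}\big(5(\sigma-S)-4(z-\sigma)\big)\ge\frac{S\sigma}{12}\Big(\frac52t^2-\min\Big\{\frac{t^2}{1-t},\frac12\Big\}\Big).
\end{equation}
Thus $X>0$ unless $t=0$, which settles the case $l=0$.

Now let the low facility be at $x_0=\sum\lambda_kx_k$, where $\sum\lambda_k=1$. Its advantage at $i$ over the best high facility is $D-2\max_k(i-v)\cdot(x_k-x_0)$, with
\[
D=z-|x_0-v|^2-\theta=\lambda_2\lambda_3s_1+\lambda_1\lambda_3s_2+\lambda_1\lambda_2s_3-\theta.
\]
We may assume $D>0$. The positive part of the advantage is a pyramid of height $D$. Its base is a translate of $D/2$ times the polar of $T-x_0$, and this polar has area $1/(4|T|\lambda_1\lambda_2\lambda_3)$. The gain from the low facility is therefore at most
\[
\frac A2\cdot\frac{D_1^3}{3S},\qquad\text{where }D_1^3=\frac{D^3}\Pi\text{ and }\Pi=27\lambda_1\lambda_2\lambda_3.
\]
We must show that $D_1^3-(S-\theta)_+^3\le3SX$.

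Write $\lambda_k=(1+\xi_k)/3$ and $\tau^2=\frac23\sum\xi_k^2=4-12\sum_{j<k}\lambda_j\lambda_k$, with $\tau\ge0$. Schur's inequality $4\sum_{j<k}\lambda_j\lambda_k\le1+\Pi/3$, together with $s_k\le4\theta$, gives
\begin{equation}\label{schur}
1-\Pi\le\tau^2,\qquad D\le\theta\Pi/3.
\end{equation}
Let $\omega$ be the largest angle. Then $S/z=\frac4A\prod\sin\omega_k\ge\frac4A\sin^2\omega\sin2\omega\ge2\cos\omega$. Hence $D\le z-\theta\le z\cos^2\omega\le S^2/(4z)$. By (\ref{schur}), $\theta\le z-D$, and $S\le z$,
\[
D_1^3\le\frac{(z-D)D^2}3\le\frac{S^3}{48}\cdot\frac Sz\Big(1-\frac{S^2}{4z^2}\Big)\le\frac{S^3}{64}.
\]

Suppose first that $t\ge\frac14$. The last bracket in (\ref{excess}) is log-concave on $[\frac14,\frac12]$, with end values $\frac7{96}$ and $\frac18$, and it increases afterwards. So it exceeds $\frac1{16}$, and $3SX>S^3/64\ge D_1^3$.

Suppose now that $t\le\frac14$, so that $X\ge\frac7{72}S\sigma t^2$. The vectors $(\varepsilon_k)$, $(\xi_k)$, and $(\xi_k^2-\tau^2/2)$ have lengths $\sqrt{3/2}$ times $t$, $\tau$, and $\tau^2/2$. Therefore
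\[
D+\theta=\sigma\Big(1-\frac{\tau^2}4+\frac13\sum\varepsilon_k(\xi_k^2-\xi_k)\Big)\le\sigma\Big(1+\frac{t\tau}2-\frac{(1-t)\tau^2}4\Big).
\]
By (\ref{schur}), $D_1^3\le D^3+\theta D^2\tau^2/3\le(D+\theta\tau^2/9)^3$. Since $\theta<z\le\frac98\sigma$, we obtain
\begin{equation}\label{D1}
D_1\le\sigma-\theta+\sigma\Big(\frac{t\tau}2-\frac{(1-2t)\tau^2}8\Big)\le\sigma-\theta+\sigma t^2\le S-\theta+1.51\sigma t^2.
\end{equation}
As $D_1\le S/4$, it follows that $D_1^3-(S-\theta)_+^3\le3\cdot\frac{1.51}{16}S^2\sigma t^2$. This is less than $3SX$ if $t>0$.

If $t=0$, (\ref{D1}) shows that equality requires $\tau=0$. In that case the base of the pyramid has circumradius $(S-\theta)/\sqrt S\le\sqrt S/4$. It lies in $T$, and equality holds.
\end{proof}

\begin{lemma}\label{edges}
Let $0<\delta\le\frac18$ and $\theta=1-\delta$, and use the notation (\ref{constants}) and (\ref{Phi}). There are $\zeta>0$ and $g>0$ such that:
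\begin{itemize}
\item[(i)] $N(Y)\ge-g$ for every segment $Y$ that lies on one side of its foot;
\item[(ii)] $N(Y)\ge-2g+0.0009$ for every such segment, and for every segment whose foot is farther than $\sqrt\theta$ from the facility;
\item[(iii)] $\pi\Phi(\zeta)-6g+K/2\ge-0.83\delta^4$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Phi$ is convex, since $\Phi'(z)=\frac12(\min\{z,\theta\}-a)$. Put
\[
k(y)=\int_0^1\min\big\{\zeta\big(1-(1-r^2)y\big),\theta\big\}\,dr-a.
\]
Then $k(\frac14)=\frac56\zeta-a-\int_0^1\big(\zeta\frac{3+r^2}4-\theta\big)_+dr$, which is nonpositive for $\zeta=\frac65a$. For $\zeta=1+\delta/16$, the last integrand is convex, equals $\frac{17}{16}\delta$ at $r=1$, and vanishes for $r\le r_0=\sqrt{1-4(1-\theta/\zeta)}$. Here $r_0\ge0.684$ and $1-r_0\le\frac{17}4\delta/1.684$. The integral is thus at most $1.342\delta^2$, and
\[
k(\tfrac14)\ge\tfrac5{96}\delta-0.342\delta^2-\tfrac13\delta^3>0.
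\]
So we can fix $\zeta\in[\frac65a,1+\delta/16]$ with $k(\frac14)=0$. Note that $\zeta>0.98$ and that $y_1=1-\theta/\zeta$ lies in $(0,0.133)$. The function $k$ is concave and nonincreasing, and it equals $\mu$ on $[0,y_1]$.

Let $G(\varphi)=\int_0^\varphi\big(\Phi(\zeta)-\Phi(\zeta\cos^2\varphi/\cos^2\psi)\big)d\psi$. This is $-N$ for the segment of angle $\varphi$ that runs from the foot to a point with $z=\zeta$. Differentiating and substituting $r=\tan\psi/\tan\varphi$ gives
\[
G'(\varphi)=\zeta\sin^2\varphi\;k(\sin^2\varphi).
\]
Hence $G$ is largest at $\pi/6$. Put $g=G(\pi/6)$.

The set where $\Phi<\Phi(\zeta)$ is an interval $(z_1,\zeta)$ with $z_1<\theta$. Consider the integral of $(\Phi(\zeta)-\Phi(z))_+\,d\varphi$ over a half-line that starts at its foot, at distance $h$ from the facility. It vanishes if $h^2\ge\zeta$, and it equals $G(\varphi)$ if $z_1\le h^2=\zeta\cos^2\varphi$. For $h^2\le z_1$ it increases with $h$, because $d\varphi=h\,dz/(2z\sqrt{z-h^2})$. It is therefore always at most $g$, which proves (i).

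If $h^2>\theta$, the same description gives $N(Y)\ge-2G(\varphi_1)$, where $\sin^2\varphi_1=y_1$. With $y=\sin^2\varphi$ we have $\sin^2\varphi\,d\varphi\ge\frac12\sqrt y\,dy$. Bounding $k$, and in the second line also $\sqrt y$, from below by chords, we get
\begin{align*}
g&\ge\frac{\zeta\mu}2\int_0^{1/4}\sqrt y\,(1-4y)\,dy=\frac{\zeta\mu}{60},\\
2\big(g-G(\varphi_1)\big)&\ge\frac{\zeta\mu}{12}\Big(\frac14-y_1\Big)\big(1+4\sqrt{y_1}\big)\ge\frac{\zeta\mu}{48}.
\end{align*}
The last step uses $\sqrt{y_1}+4y_1\le1$. Since $\zeta\mu/60>0.0009$, (ii) follows.

For (iii), let $T$ be the equilateral triangle of circumradius $\sqrt\zeta$ and centre $v$. Let $U_T$ be the best utility offered by high facilities at its vertices. Then $\pi\Phi(\zeta)-6g=\int_T(\mu-(U_T)_+)\,di$. The part of $T$ where $U_T<0$ lies in the equilateral triangle spanned by its three corners. That triangle has circumradius
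\[
\rho=\frac{2(\zeta-\theta)}{\sqrt\zeta\,\big(1+\sqrt{1-4y_1}\big)}\le1.262\,\delta
\]
and second moment $A\rho^4/8\le0.83\delta^4$ about $v$. So $\int_T(U_T)_+$ exceeds by at most $0.83\delta^4$ the total utility obtained with one low facility at $v$. By Lemma \ref{triangle}, the left side of (iii) is at least $\Psi_1(\zeta)-0.83\delta^4$, and $\Psi_1\ge0$.
\end{proof}

\begin{lemma}\label{cells}
Use the notation (\ref{calibration}) and (\ref{payment}), with $U=w-z$. In (i)--(iii), let $\frac14\le w\le\frac75$, and let $Y$ be a segment whose line misses the facility.
\begin{itemize}
\item[(i)] $H(1)=6\kappa$ and $H(w)\ge6\kappa+(w-1)^2/500$.
\item[(ii)] Suppose that $Y$ subtends the angle $\gamma$, spans the area $S$ with the facility, and has its endpoints at distances $r_1,r_2$ from it. Put $b(\gamma)=3\sin\gamma/(2+\cos\gamma)$. Then
\[
\kappa+Q(Y)=\frac{S(r_1-r_2)^2}6+\frac{(S-ab/2)^2}b+\chi(w,\gamma),\qquad\chi=\kappa-\frac{a^2b-sw\gamma}4.
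\]
On $[\frac14,\frac75]\times[0,\pi]$ the function $\chi$ is nonnegative and vanishes only at $(1,\frac\pi3)$. At that point $\chi_{\gamma\gamma}>0$ and $ab/2=\sqrt3/4$.
\item[(iii)] If $U<\frac14$ on $Y$, then $Q(Y)\ge-P(Y)$.
\item[(iv)] For $p>\frac{12}7$ close enough to $\frac{12}7$, the cells of Step 2 satisfy $E(V)>P(\partial V)$ if $w<\frac14$, and $E(V)\ge0.05>6\kappa+0.01$ if $w>\frac75$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t=w-1\in[-\frac34,\frac25]$. The polynomial coefficients below are correct to within $10^{-5}$, which is well inside the margins used.

(i) We have $H(1)=\frac{5A}{12}-\frac\pi3=6\kappa$, and $H'(1)=A(1-\nu)-\pi(\frac56-\nu)=0$ by the choice of $\nu$. The factor that multiplies $w^{7/5}$ in $H$ is positive, and $w^{7/5}$ is at least its Taylor polynomial of degree five at 1. Substituting this polynomial gives
\[
H-6\kappa\ge t^2\big(0.18077+0.26044t+0.03443t^2-0.00359t^3-0.00626t^4-0.00272t^5\big).
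\]
For $t\ge0$ the bracket exceeds $0.17$. For $t\le0$ its first three terms add up to at least $0.0047$, and the others to at least $-0.002$.

(ii) The triangle spanned by $Y$ and the facility has second moment
\[
I=\frac S6(r_1^2+r_2^2+r_1r_2\cos\gamma)=\frac{S(r_1-r_2)^2}6+\frac{S^2}b,
\]
and $Q(Y)=I-aS+sw\gamma/4$. This gives the identity.

We have $1-b'=\rho^2$, where $\rho=(1-\cos\gamma)/(2+\cos\gamma)$. Hence $b''<0$ on $(0,\pi)$, and $\chi$ is strictly convex in $\gamma$. Direct substitution gives $\chi=\chi_\gamma=0$ at $(1,\frac\pi3)$. It remains to show that $\chi>0$ for $w\ne1$.

Put $\tau=3\gamma/\pi$. Then $\rho\le\tau/5$ for $\tau\le1$, and $\rho\ge\tau/5$ for $1\le\tau\le3$. This is because $\rho/\gamma$ increases on $(0,\frac\pi2]$, while $\rho\ge\frac12$ for $\gamma\ge\frac\pi2$ and $\rho\ge1$ for $\gamma\ge\frac{2\pi}3$. Integrating from $\pi/3$ gives
\[
\gamma-b\ge\frac{\pi\tau^3}{225}-k,\qquad k=\frac{2A}5-\frac{74\pi}{225}.
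\]
Since $sw=a^2-d^2$, we have $4\chi=4\kappa-d^2\gamma+a^2(\gamma-b)$. Inserting the last bound and minimizing over $\tau\ge0$, we find
\[
4a\chi\ge4\kappa a-ka^3-\frac{10\pi}9d^3=t^2\big(0.01092+0.00338t-0.01450t^2-0.00325t^3+0.00254t^4\big).
\]
The constant term vanishes exactly, and so does the linear coefficient $\frac59\big((1-\nu)(\frac{5\pi}6-A)-\frac{\pi\nu}6\big)$. For $t\ge0$ the bracket exceeds $0.008$. For $t\le0$ its first three terms add up to at least $0.0002$, and the others are nonnegative.

(iii) We have $0<d<0.171$ and $d\le0.19\sqrt w$. The second bound follows from the first when $w\ge0.81$. On $[0.25,0.81]$ we use $\sqrt w\ge(w+0.45)/1.4$ and
\[
0.19\,\frac{w+0.45}{1.4}-d=0.02105-0.08093w+0.09w^2>0.
\]
Since $w/(1+4w)\ge\frac15\min\{\sqrt w,1\}$, it follows that $d<w/(1+4w)$. Hence $s>0$ and $\frac1{2d}-\frac1{2w}>2$.

The integrand of $Q$ is negative only where $s<z<w$. There we use $d\varphi\le d\ell/\sqrt z$ and the tangent at $z=w$ to the concave function $(z-s)/\sqrt z$:
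\[
\frac{z-s}{\sqrt z}\le\frac{2d}{\sqrt w}\Big(1-\Big(\frac1{2d}-\frac1{2w}\Big)U\Big)\le0.38(1-2U).
\]
Multiplying by $U/4$ and integrating proves (iii).

(iv) A disc has the least second moment among sets of a given area, so
\begin{equation}\label{disc}
E(V)\ge\M(w)\Big(\frac{\M(w)}{2\pi}+\mu-\frac wp\Big).
\end{equation}
Take first $p=\frac{12}7$ and $\mu=\frac16$. At $w=\frac75$ the right side exceeds $0.051$, and the bracket, which is convex in $w$, has derivative greater than $0.07$. The claim for $w>\frac75$ follows, for these and for all nearby values of $p$ and $\mu$.

Now let $w<\frac14$. The part of $\partial V$ where $U>\lambda$ lies on the boundary of a convex subset of a disc of radius $\sqrt{w-\lambda}$. Its length is at most $2\pi\sqrt{w-\lambda}$. Therefore
\[
P(\partial V)\le0.095\int_0^w(1-4\lambda)\,2\pi\sqrt{w-\lambda}\,d\lambda\le w^{3/2}\big(0.2388+0.64(\tfrac14-w)\big).
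\]
For $p=\frac{12}7$ and $\mu=\frac16$, the right side of (\ref{disc}) is $w^{3/2}$ times the convex function
\[
\frac A6w^{-1/10}-\frac{7A}{12}w^{9/10}+\frac{A^2}{2\pi}w^{13/10}.
\]
At $w=\frac14$ this function exceeds $0.2393$ and has derivative less than $-0.84$. So the right side of (\ref{disc}) is at least $1.002$ times our bound for $P(\partial V)$. For $p>\frac{12}7$ we have $\M(w)\ge Aw^{7/5}$ and $\mu-w/p\ge\frac16-\frac{7w}{12}-o(1)$, where $\frac16-\frac{7w}{12}\ge\frac1{48}$. The right side of (\ref{disc}) is thus at least $1-o(1)$ times its value at $p=\frac{12}7$, uniformly in $w$. This completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bollob\'as, B. and Stern, N. (1972). The optimal structure of market areas. \emph{Journal of Economic Theory} 4, 174--179.

Bouchitt\'e, G., Jimenez, C. and Mahadevan, R. (2011). Asymptotic analysis of a class of optimal location problems. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 95.

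Bourne, D. P. and Cristoferi, R. (2021). Asymptotic optimality of the triangular lattice for a class of optimal location problems. \emph{Communications in Mathematical Physics} 387. arXiv:2012.12129.

Bourne, D. P., Peletier, M. A. and Theil, F. (2014). Optimality of the triangular lattice for a particle system with Wasserstein interaction. \emph{Communications in Mathematical Physics} 329. arXiv:1212.6973.

Christaller, W. (1933). \emph{Die zentralen Orte in S\"uddeutschland}. Gustav Fischer.

Dr\`eze, J., Le Breton, M., Savvateev, A. and Weber, S. (2008). ``Almost'' subsidy-free spatial pricing in a multi-dimensional setting. \emph{Journal of Economic Theory} 143.

Edelsbrunner, H., Glazyrin, A., Musin, O. R. and Nikitenko, A. (2017). The Voronoi functional is maximized by the Delaunay triangulation in the plane. \emph{Combinatorica} 37.

Fejes T\'oth, L. (1953). \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer.

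Giovanniello, M. A. and Tonin, S. (2020). A note on the provision of a public service of different qualities. arXiv:2004.00669.

Heppes, A. (2003). Some densest two-size disc packings in the plane. \emph{Discrete and Computational Geometry} 30.

Hsu, W.-T., Holmes, T. J. and Morgan, F. (2014). Optimal city hierarchy: a dynamic programming approach to central place theory. \emph{Journal of Economic Theory} 154.

Ikeda, K. and Murota, K. (2014). \emph{Bifurcation Theory for Hexagonal Agglomeration in Economic Geography}. Springer.

Morgan, F. and Bolton, R. (2002). Hexagonal economic regions solve the location problem. \emph{American Mathematical Monthly} 109.

Quinzii, M. and Thisse, J.-F. (1990). On the optimality of central places. \emph{Econometrica} 58, 1101--1119.\par}

\end{document}
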